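# The Shortest Path Interdiction Problem with Randomized Interdiction Strategies: The Approximation Threshold for Concave Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study shortest path interdiction in which a leader places $b$ interdictions independently at random and each arc cost is a nondecreasing concave function of the number of interdictions on the arc. Holzmann and Smith (2021) show how to recover, in polynomial time, a fraction $1-1/e\approx0.632$ of the optimal gain over a baseline obtained by rounding down a linear program. We determine the threshold for this guarantee. It equals the worst-case gap $\Gamma$ of the linear program, and $0.9\le\Gamma<0.906$. Every fraction below $\Gamma$ is attainable in polynomial time, and no fraction above $\Gamma$ is attainable unless P = NP. A simple greedy rounding attains $9/10$. Both algorithms give the same guarantees for the ordinary approximation ratio. For that weaker measure we show, assuming the Unique Games Conjecture, that any ratio above $181/192\approx0.943$ is NP-hard to achieve.

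**Keywords:** networks/graphs • interdiction • approximation algorithms • computational complexity

## 1. Introduction and Motivation

In shortest path interdiction, a leader raises arc costs and a follower then travels along a cheapest path. A leader who can conceal where its resources are on a given day benefits from randomizing, because the follower must then plan against expected costs. Holzmann and Smith (2021) model this situation as the shortest path interdiction problem with randomized strategies (SPIP-RS). Each resource, such as a patrol, draws its location independently of the others.

Independence has a price when costs are concave. Two patrols sometimes meet on one arc, and the second then contributes less than the first. This paper determines how much of the leader's value an efficient algorithm can secure despite these collisions.

Section 1.1 states the problem and gives an example, Section 1.2 discusses related work, Section 1.3 collects basic tools, and Section 1.4 summarizes our results.

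### 1.1. Problem Description and Formulation

An instance consists of a directed network $G=(\mathcal N,\mathcal A)$, nodes $s$ and $t$, a budget $b$, and cost functions $c_a:\{0,\dots,b\}\to\mathbb Q_+$ given as tables. Throughout, every $c_a$ is nondecreasing and concave. We allow parallel arcs, which can be removed by subdivision.

A strategy is a nonnegative $b\times|\mathcal A|$ matrix $X$ whose rows sum to one. Interdiction $h$ falls on arc $a$ with probability $x_{ha}$, independently of the other interdictions. We also permit row sums below one, since completing a row cannot hurt the leader. If $\tau_a$ counts the interdictions on $a$, then $z(X)$ is the $s$–$t$ distance under the lengths $\mathrm E[c_a(\tau_a)]$. The leader seeks $z^*=\max_X z(X)$.

Let $\hat c_a$ be the piecewise-linear interpolation of $c_a$. Holzmann and Smith use the relaxation

$$
z^{\mathrm{LP}}=\max\Big\{d_s-d_t:\ d_i-d_j\le \hat c_a(\theta_a)\ \ \forall a=(i,j)\in\mathcal A,\ \ \sum_a\theta_a=b,\ \ \theta\ge0\Big\}. \tag{1}
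$$

Concavity makes (1) a linear program, and Jensen's inequality gives $z^*\le z^{\mathrm{LP}}$. For an optimal $\theta^*$, let $z^{\mathrm{LB}}$ be the $s$–$t$ distance under the lengths $c_a(\lfloor\theta^*_a\rfloor)$. We say that an algorithm has *floor guarantee* $\rho$ if it always returns a strategy satisfying

$$
z(X)-z^{\mathrm{LB}}\ \ge\ \rho\,(z^*-z^{\mathrm{LB}}). \tag{2}
$$

For $\rho\le1$, inequality (2) implies the *ordinary ratio* $z(X)\ge\rho z^*$. The choice among optimal vectors $\theta^*$ is immaterial below: our algorithms accept any of them, and in our hard instances for (2) the optimum is unique.

**Example 1.** Take $b=4$ and five parallel $s$–$t$ arcs, each costing $0$ if untouched and $5/4$ if interdicted at least once. Then $\theta_a^*=4/5$, $z^{\mathrm{LP}}=1$, and $z^{\mathrm{LB}}=0$. The algorithm of Holzmann and Smith spreads every interdiction uniformly and obtains $\frac54(1-0.8^4)=0.738$.

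Alternatively, send interdiction $h$ to arc $h$ with probability $0.72$ and to arc 5 otherwise. Arc 5 is then hit with probability $1-0.72^4>0.72$, so the value is $0.9$. Proposition 1 shows that no strategy reaches $0.906$.

### 1.2. Literature Review

Fulkerson and Harding (1977) solve continuous shortest path interdiction by linear programming, and Israeli and Wood (2002) develop exact methods for the binary problem. The binary problem is NP-hard to approximate within a factor below two (Khachiyan et al. 2008). Under the Unique Games Conjecture (UGC) of Khot (2002), it has no constant-factor approximation (Lee 2017). These bounds do not carry over to the concave SPIP-RS, where fractional interdiction is available.

The closest work is Holzmann and Smith (2021). They prove that the concave SPIP-RS is strongly NP-hard, and their Theorem 3 establishes the floor guarantee $1-1/e$. That constant is tight for their algorithm. We know of no later improvement and of no hardness-of-approximation result for this problem. We retain their relaxation and their treatment of the integer parts of $\theta^*$. The loss due to uncoordinated randomization is also studied for security games by Jiang et al. (2013).

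Several of our techniques have precedents. Filling rows consecutively and splitting items between them goes back to McNaughton (1959). Enumerating rounded large items and treating small ones as fluid is standard in scheduling (Hochbaum and Shmoys 1987). Lemma 5 is a version of the sparsest cut reductions of Chawla et al. (2006) and Khot and Vishnoi (2015). The layered network in Section 3 adapts an idea of Lee (2017), who combines protected arcs that keep a hypercube point fixed with interdictable arcs that move it. A proof of the UGC has recently been announced (OpenAI 2026); we list the conjecture as a hypothesis in the one theorem that needs it.

### 1.3. Preliminaries

The *hit probability* of a column $\mathbf x$ is $p(\mathbf x)=1-\prod_h(1-x_h)$. We write $p_a$ for the hit probability of arc $a$, and $\ell(x)=-\ln(1-x)$.

A *rigid arc* has constant cost. A *step arc* of base $c_0$ and height $\Delta$ costs $c_0$ if untouched and $c_0+\Delta$ otherwise, so its expected cost is $c_0+\Delta p_a$. Bases are zero unless stated otherwise. Both kinds of arc have concave costs.

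**Definition 1.** A *demand vector* is a vector $f\in(0,1)^\mu$ whose sum $\beta$ is an integer. Let

$$
\gamma(f)=\max_Y\ \min_i\ \frac{p(\mathbf y_i)}{f_i},\qquad \Gamma=\inf_f\gamma(f),
$$

where $Y$ ranges over nonnegative $\beta\times\mu$ matrices with row sums at most one, and $f$ ranges over demand vectors of all dimensions.

A hit probability never exceeds its column sum, so $\gamma(f)\le1$. The nonzero fractional parts of $\theta^*$ form a demand vector. If there are none, then $\theta^*$ itself is an optimal deterministic strategy.

**Lemma 1.** *Let $f$ consist of the nonzero fractional parts of $\theta^*$, and let $Y$ satisfy $p(\mathbf y_a)\ge\rho f_a$ for all $a$, where $0\le\rho\le1$. Form $X$ by adding to $Y$, for each arc $a$, $\lfloor\theta_a^*\rfloor$ rows that interdict $a$ with certainty. Then $z(X)-z^{\mathrm{LB}}\ge\rho(z^{\mathrm{LP}}-z^{\mathrm{LB}})$. In particular, (2) holds.*

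**Proof.** Put $k=\lfloor\theta_a^*\rfloor$. If $\theta_a^*$ is fractional, monotonicity gives

$$
\mathrm E[c_a(\tau_a)]\ge c_a(k)+\rho f_a\big(c_a(k+1)-c_a(k)\big)=(1-\rho)c_a(k)+\rho\,\hat c_a(\theta_a^*).
$$

The outer inequality also holds when $\theta^*_a$ is an integer. Summing along any path gives $z(X)\ge(1-\rho)z^{\mathrm{LB}}+\rho z^{\mathrm{LP}}$. □

**Proposition 1.** *The infimum of $z^*/z^{\mathrm{LP}}$ over instances with $z^{\mathrm{LP}}>0$ equals $\Gamma$. Moreover, $\Gamma<0.906$.*

**Proof.** Lemma 1 gives $z^*\ge\Gamma z^{\mathrm{LP}}$. Conversely, parallel step arcs of heights $1/f_i$ with budget $\beta$ have $z^{\mathrm{LP}}=1$ and $z^*=\gamma(f)$. Rational $f$ suffice because $\gamma$ is continuous for fixed $\mu$ and $\beta$.

Now let $f$ have five entries equal to $4/5$, and suppose that all five hit probabilities are at least $p=0.7248$. They remain so if we truncate the entries of $Y$ at $p$. The $\ell$-values in each column then sum to at least $\ell(p)$. By convexity, those in each row sum to at most $\ell(p)+\ell(1-p)$. Hence $5\ell(p)\le4\ell(p)+4\ell(1-p)$, that is, $p^4\le1-p$. This is false, so $\gamma(f)<p/0.8=0.906$. □

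**Lemma 2.** *Let a column $\mathbf x$ have sum $\theta$, largest entry $y$, and hit probability $p$.*

(a) *We have $y\le p$ and $p^2-y^2\le3(\theta-p)$.*

(b) *We have $p(\alpha\mathbf x)\ge\alpha p$ for $0\le\alpha\le1$.*

(c) *If the entries in a set $H$ of rows are at most $\delta\le 1$ and sum to $S$, then $1-e^{-S}\prod_{h\notin H}(1-x_h)\ge(1-\delta)p$.*

(d) *Adding total mass $S$ to the entries, keeping each at most one, multiplies $1-p$ by at most $e^{-S}$.*

**Proof.** For (a), sort the entries in nonincreasing order and let $P_h$ be the hit probability of the first $h$. For $h\ge2$ we have $P_h-P_{h-1}=x_h(1-P_{h-1})\le x_h\le P_{h-1}$. Thus

$$
\theta-p=\sum_{h\ge2}x_hP_{h-1}\ge\sum_{h\ge2}(P_h-P_{h-1})\frac{P_h+P_{h-1}}3=\frac{p^2-y^2}3 .
$$

For (b), retain each hit independently with probability $\alpha$ and consider the first hit. Part (c) follows from (b) and the bound $e^{-x}\le1-(1-\delta)x$ on $[0,\delta]$. Part (d) follows from $1-x-x'\le(1-x)(1-x')\le(1-x)e^{-x'}$. □

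### 1.4. Contribution and Overview

Our main result is that **the supremum of the floor guarantees attainable in polynomial time is exactly $\Gamma$, unless P = NP, and $0.9\le\Gamma<0.906$.**

We prove it in Section 2. Theorem 1 rules out every guarantee above $\Gamma$, whether or not the algorithm is based on rounding (1). Theorem 2 attains $9/10$ greedily, and Theorem 3 attains $\Gamma-\epsilon$ for each fixed $\epsilon>0$.

Section 3 treats the ordinary ratio. Theorem 4 shows that, under the UGC, it cannot exceed $181/192$ unless P = NP. We conclude in Section 4, and Appendix A proves an inequality used in Theorem 2.

## 2. The Floor Guarantee

We prove the hardness result in Section 2.1 and present the two algorithms in Sections 2.2 and 2.3.

### 2.1. Complexity Proof

We reduce from the following problem.

> **Mixed 3SAT.**
> **Input:** A formula with $J$ clauses. Each clause has one to three literals on distinct variables, with at most two literals of each sign.
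> **Question:** Is the formula satisfiable?

This problem is NP-complete. In a 3SAT instance, replace $x_1\vee x_2\vee x_3$ by $(x_1\vee x_2\vee\neg x')\wedge(x'\vee x_3)$ with a new variable $x'$, and treat all-negative clauses symmetrically.

We first build a *formula network* with terminals $r$ and $t$. Each clause has a gadget with its own nodes $u,v,w$ and the following arcs:

- step arcs $(r,u)$ and $(w,t)$ of height 2;
- two parallel step arcs $(u,v)$ and two parallel step arcs $(v,w)$, all of height 4;
- rigid arcs $(u,t)$ and $(r,w)$ of cost 9.

A step arc at *level* $p$ has length $p$ times its height. The four $r$–$t$ paths formed by a gadget's step arcs have average length equal to twice the sum of its six levels. Table 1 lists three states of a gadget. Step arcs not named in a row have level 1.

**Table 1.** Gadget States, with $d_r=10$ and $d_t=0$

| State | Arcs at level $1/2$ | $(d_u,d_v,d_w)$ |
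|---|---|---|
| I | both arcs $(u,v)$ | $(8,6,2)$ |
| II | both arcs $(v,w)$ | $(8,4,2)$ |
| III | $(r,u)$ and $(w,t)$ | $(9,5,1)$ |

Label state I with a positive literal of the clause, if there is one, and state II with a negative literal, if there is one. Label state III with the remaining literal, or repeat a literal if none remains. If I is unlabeled, add a rigid arc $(v,t)$ of cost 5. If II is unlabeled, add a rigid arc $(r,v)$ of cost 5.

Each label has a *marker*, consisting of a node and a value. A positive label has marker $(v,6)$ on state I and $(u,9)$ on state III. A negative label has marker $(v,4)$ on state II and $(w,1)$ on state III. The marker node takes the marker value in the labeled state. In the other two states it is at least one lower for a positive label, and at least one higher for a negative label.

For each positive label with marker $(i,h)$ and each negative label of the same variable with marker $(j,h')$, add a rigid arc $(i,j)$ of cost $h-h'-1\ge1$.

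**Lemma 3.** *The formula is satisfiable if and only if there are levels in $\{1/2,1\}$, summing to at most 5 in each gadget, for which the $r$–$t$ distance is at least 10. In that case the levels can be taken from Table 1.*

**Proof.** Choose a state for every gadget. By construction, the values in Table 1 satisfy $d_i-d_j\le\text{length}(i,j)$ on all arcs if and only if every chosen state is labeled and no two chosen labels are complementary. A satisfying assignment supplies such states, and hence distance at least 10.

Conversely, suppose the levels exist. The four step paths of a gadget have average length at most 10, so all four are shortest paths of length 10. Their successive arc lengths lie in $\{1,2\}\times\{2,4\}\times\{2,4\}\times\{1,2\}$, and parallel arcs have equal lengths. The only possibilities are the three states, and the distances to $t$ are those in Table 1. Distances satisfy all the arc inequalities, so the chosen labels define a satisfying assignment. □

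**Theorem 1.** *Unless P = NP, no polynomial-time algorithm for the concave SPIP-RS has a floor guarantee $\rho>\Gamma$.*

**Proof.** The idea is to place a nearly worst-case demand vector next to the formula network. If the formula is satisfiable, the leader can rearrange the other interdictions so that each demand is met from a single row. Otherwise, the demands must essentially share $\beta$ rows.

*Construction.* Fix a rational $\epsilon\in(0,1)$ with $\rho(1-\epsilon)>\Gamma+2\epsilon$. Fix a rational demand vector $f\in(0,1)^\mu$ with sum $\beta$ and $\gamma(f)\le\Gamma+\epsilon$. Choose positive rationals $\zeta$ and $\eta$ such that

$$
\zeta<\tfrac12,\qquad(1-\zeta)^{-2}\le1+\epsilon,\qquad\eta<\min\big\{\zeta,\ \tfrac1{100},\ e^{-(\beta+2)/\zeta}\big\}.
$$

Below, $O(1)$ denotes a quantity bounded in terms of these constants only. Let $N$ be a sufficiently large constant, and set

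$$
k=(5J+1)N+\mu-\beta,\qquad \sigma=\eta/k,\qquad Z=20+2\epsilon\sigma,\qquad b=2k+\beta .
$$

Note that $\sigma\le\eta/2$. The network contains:

- $N$ copies of the formula network, sharing $r$ and $t$;
- $N$ *guard* step arcs $(r,t)$ of height 10;
- for each $i\le\mu$, a *filler* step arc $(r,t)$ of height $10/(1-f_i)$;
- $2k$ *switch* step arcs $(s,r)$ of height $Z$;
- for each $i\le\mu$, a *test* step arc $(s,t)$ of base $Z-\sigma$ and height $\sigma/f_i$.

The construction takes polynomial time. All step arcs other than the test arcs are called *core* arcs.

Consider any levels $p_a\in[0,1]$ giving $s$–$t$ distance at least $z$, and let $\lambda\le10$ be the $r$–$t$ distance. Each switch arc has level at least $(z-\lambda)/Z$. Each guard has level at least $\lambda/10$, filler $i$ has level at least $(1-f_i)\lambda/10$, and each gadget has total level at least $\lambda/2$. Adding these bounds gives

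$$
\sum_{a\text{ core}}p_a\ \ge\ \frac{2kz}{Z}+k\lambda\Big(\frac1{10}-\frac2Z\Big), \tag{3}
$$

where the coefficient of $\lambda$ is positive.

*The relaxation.* In (1), a step arc has level $\min\{\theta_a,1\}$. A value of at least $Z$ requires $\theta_a\ge f_i$ on test arc $i$. By (3), it also requires at least $2k$ units on the core, and more unless $\lambda=0$. The unique optimum therefore puts 1 on each switch arc and $f_i$ on test arc $i$. It follows that $z^{\mathrm{LB}}=Z-\sigma$.

*Satisfiable formulas.* Use $k$ rows to give each switch arc probability $1/2$, and $N$ rows to interdict the guards. Use five rows per gadget to realize the levels of Lemma 3, with the two halves sharing a row. Finally, for each $i$, use one row to give $1-f_i$ to filler $i$ and $f_i$ to test arc $i$.

This takes $k+N+5JN+\mu=b$ rows. Each test arc has expected cost $Z$, and each path through $r$ has expected cost at least $Z/2+10=Z-\epsilon\sigma$. Thus

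$$
z^*-z^{\mathrm{LB}}\ge(1-\epsilon)\sigma. \tag{4}
$$

*Unsatisfiable formulas.* We show that every strategy $X$ satisfies

$$
z(X)-z^{\mathrm{LB}}\le(\Gamma+2\epsilon)\sigma. \tag{5}
$$

We may assume $z(X)\ge Z-\sigma$. Let $\theta_a$, $y_a$, and $p_a$ be the sum, largest entry, and hit probability of column $a$. Every switch arc has $p_a\ge1-(\lambda+\sigma)/20$. By (3), the core hit probabilities sum to at least $2k-\eta/10$. Consequently, the test columns have total mass at most $\beta+\eta/10$, and

$$
\sum_{a\text{ core}}(\theta_a-p_a)\le\beta+1,\qquad\sum_{a\text{ core}}(p_a^2-y_a^2)\le3(\beta+1), \tag{6}
$$

where the second bound uses Lemma 2(a).

Call a core arc *regular* if $y_a\ge p_a-\eta/100$. Since $(p_a-y_a)^2\le p_a^2-y_a^2$, all but $O(1)$ core arcs are regular. Assign each core arc a *home* row containing its largest entry. There are three cases.

*Case 1: $\lambda\le\eta$.* Every switch arc has $1-p_a\le\eta$ and, by (6), $\theta_a\le\beta+2$. If $y_a\le1-\zeta$, then $\ell(x)\le x/(1-x)$ gives $1-p_a\ge e^{-(\beta+2)/\zeta}>\eta$, a contradiction. The switch arcs thus have $2k$ distinct homes, and all other entries in those rows are below $\zeta$.

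Keep only the test columns and multiply them by $1-\zeta$. Their total mass is now at most $\beta$. We can therefore move all their mass from the $2k$ switch homes into the other $\beta$ rows, keeping row sums at most one. By Lemma 2(b)–(d), each hit probability remains at least $(1-\zeta)^2$ times its original value.

By the definition of $\gamma(f)$, some test arc $i$ originally had hit probability at most $(1+\epsilon)\gamma(f)f_i\le(\Gamma+2\epsilon)f_i$. Its expected cost proves (5).

*Case 2: $\eta<\lambda\le10-\eta$.* The largest entries of two regular switch arcs sum to at least $1+\eta/20-\eta/50>1$. Those of a regular switch arc and a regular guard sum to at least $1+\eta/40-\eta/50>1$. Hence the regular switch arcs occupy $2k-O(1)$ distinct homes, and the regular guards have homes among the remaining $O(1)$ rows. Each regular guard has $y_a\ge9\eta/100$, so $N=O(1)$. Our choice of $N$ excludes this case.

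*Case 3: $\lambda>10-\eta$.* In each gadget, the distances to $t$ satisfy

$$
\lambda-2\le d_u\le9,\qquad\lambda-6\le d_v\le6,\qquad\lambda-9\le d_w\le2 .
$$

It follows that every gadget step arc has $p_a\ge1/2-\eta$. The same bound holds for switch arcs and guards.

Call the regular core arcs other than fillers *good*. A good arc has $y_a\ge1/2-2\eta$, so a row is home to at most two of them. Since $p_a\ge1/3$ on good arcs, (6) gives $\sum_{a\text{ good}}(p_a-y_a)\le9(\beta+1)$. Therefore $\sum_{a\text{ good}}y_a\ge b-O(1)$.

Thus, in all but $O(1)$ rows, the largest entries of the good arcs at home there sum to at least $1-\eta$. Such a row is home either to one good arc with $y_a\ge1-\eta$ or to two with $|y_a-1/2|\le2\eta$. All but $O(1)$ gadget step arcs consequently have $p_a$ within $3\eta$ of a value $\tilde p_a\in\{1/2,1\}$.

The lower bounds added to obtain (3) total at least $2k-1$, while the core hit probabilities total at most $2k+\beta$. Hence all but $O(1)$ gadgets have total level at most $\lambda/2+\eta\le5+\eta$.

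For large $N$, some copy of the formula network has no exceptional arc or gadget. In this copy, the levels $\tilde p_a$ of each gadget sum to at most $5+19\eta$, and so to at most 5. Also $p_a\le(1+6\eta)\tilde p_a$, so the $r$–$t$ distance of the copy under $\tilde p$ is at least $(10-\eta)/(1+6\eta)>9$. This distance is an integer and is therefore at least 10. By Lemma 3 the formula is satisfiable, a contradiction.

This proves (5). Because $z(X)$ is computable in polynomial time, (4) and (5) show that an algorithm with floor guarantee $\rho$ would decide Mixed 3SAT. □

### 2.2. Polynomial-Time 9/10-Approximation Algorithm

By Lemma 1, it suffices to meet the *target* $0.9f_a$ for every entry of a demand vector. The algorithm gives each of the $\beta$ largest demands its own row and serves the other demands from the room left over.

**Algorithm 1 (Greedy Rounding)**

1. Sort so that $f_1\ge\dots\ge f_\mu$, and start with $Y=0$.
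2. For $h=1,\dots,\beta$, set $y_{hh}=0.9f_h$. Set $h=1$ and $a=\beta+1$.
3. While $h\le\beta$ and $a\le\mu$, do the following.
   - Let $r$ be the room remaining in row $h$, and let $P$ be the current hit probability of column $a$.
   - Set $y_{ha}=\min\{r,\ (0.9f_a-P)/(1-P)\}$.
   - Increase $a$ if its target is reached, and increase $h$ if its row is full.

Define the *waste* of a column as its sum minus its hit probability. The analysis charges all waste to the rows at a rate of $1/10$ per row, using the following inequality from Appendix A.

**Lemma 4.** *Let $q\ge1/10$ and $n\ge0$. Suppose that $x_0,\dots,x_{n+1}\in[0,1]$ satisfy $x_1,\dots,x_n\le q$ and $\prod_{i=0}^{n+1}(1-x_i)\ge q$. Then*

$$
\sum_{i=0}^{n+1}x_i-1+\prod_{i=0}^{n+1}(1-x_i)\ \le\ \frac n{10}+\frac{x_0+x_{n+1}}{10q}.
$$

**Theorem 2.** *Algorithm 1 meets every target. Hence $\Gamma\ge9/10$, and the concave SPIP-RS has a polynomial-time algorithm with floor guarantee $9/10$.*

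**Proof.** No column ever exceeds its target. If the loop ends with $a>\mu$, we are done, so assume that all rows are full.

Let $q_h=1-0.9f_h$ be the room in row $h$ after Step 2, and put $q=q_\beta$. Then $1/10\le q_h\le q$ for all $h$. Give each entry $y_{ha}$ with $a>\beta$ a credit of $y_{ha}/(10q_h)$. The credits total $\beta/10$.

A column with at most one positive entry has no waste. Any other column has index $a>\beta$ and occupies consecutive rows, with entries $x_0,\dots,x_{n+1}$. Each interior entry takes the whole room $q_h\le q$ of its row. The column's credit is therefore at least $n/10+(x_0+x_{n+1})/(10q)$. Moreover,

$$
\prod_i(1-x_i)\ge1-0.9f_a\ge1-0.9f_\beta=q .
$$

By Lemma 4, the credit covers the waste. Summing over the columns gives

$$
\sum_ap(\mathbf y_a)\ge\beta-\frac\beta{10}=\sum_a0.9f_a .
$$

No column exceeds its target, so every column meets it. Lemma 1 now gives the floor guarantee.

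After sorting, the algorithm performs $O(\mu)$ arithmetic operations. Each iteration passes one rational number to the next through a linear fractional map whose coefficients come from the input. Encoding lengths thus grow only additively. □

### 2.3. Approaching the Threshold

To close the remaining gap, we solve the problem in Definition 1 almost optimally.

**Theorem 3.** *For each fixed $\epsilon>0$, there is a polynomial-time algorithm that, given a rational demand vector $f$, finds $Y$ with $p(\mathbf y_i)\ge(\gamma(f)-\epsilon)f_i$ for all $i$. Hence the concave SPIP-RS has a polynomial-time algorithm with floor guarantee $\Gamma-\epsilon$.*

**Proof.** Assume $\epsilon<1/2$, and choose $\delta\le\epsilon/4$ with $1/\delta$ an integer. A *pattern* is a multiset of at most $\beta/\delta$ multiples of $\delta^2$ from $[\delta,1]$. There are at most $(\beta/\delta+1)^{1/\delta^2}$ patterns, which is polynomial because $\beta\le\mu$. A pattern is *packable* if its elements fit into $\beta$ rows of capacity one. Dynamic programming over the rows identifies all packable patterns and their packings.

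Try each $\rho\in\{0,\delta,2\delta,\dots,1\}$. For each index $i$ and pattern $M$, let $S_i(M)$ be the least $S\ge0$ such that

$$
1-e^{-S}\prod_{x\in M}(1-x)\ge\rho f_i .
$$

Compute a nonnegative rational $\tilde S_i(M)\in[S_i(M)-\delta f_i,\ S_i(M)]$. Then find patterns $M_1,\dots,M_\mu$ whose multiset union is packable and which minimize

$$
\sum_{i=1}^\mu\Big(\tilde S_i(M_i)+\sum_{x\in M_i}x\Big). \tag{7}
$$

This is a dynamic program over $i$ whose state is the union chosen so far. Accept $\rho$ if the minimum is at most $\beta$.

For an accepted $\rho$, pack the union and assign the elements of $M_i$ to column $i$. Merging elements in the same row and column cannot lower a hit probability. By (7), the remaining room suffices to add mass $\tilde S_i(M_i)$ to every column $i$. Lemma 2(d) then gives $p(\mathbf y_i)\ge(\rho-\delta)f_i$, because the left side of the inequality defining $S_i(M)$ is 1-Lipschitz in $S$.

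Every tried value $\rho\le(1-\delta)^2\gamma(f)$ is accepted. To see this, take a matrix attaining $\gamma(f)$ and round its entries of size at least $\delta$ down to multiples of $\delta^2$. By Lemma 2(b), this loses at most a factor $1-\delta$ in each hit probability. Let $M_i$ consist of the rounded entries of column $i$. Their union is packable. By Lemma 2(c), $S_i(M_i)$ is at most the sum of the other entries of column $i$, so (7) is at most $\beta$.

The largest accepted $\rho$ is thus at least $\gamma(f)-3\delta$, and the resulting matrix achieves $\gamma(f)-4\delta$. Lemma 1 completes the proof. □

## 3. The Ordinary Ratio

Theorems 2 and 3 also bound $z(X)/z^*$ from below. Theorem 1, however, relies on the baseline in (2). In this section we prove a hardness result that does not.

A unique game is a list of constraints $(u,w,\pi)$, where $u$ and $w$ are variables and $\pi$ is a permutation of $\{1,\dots,K\}$. A constraint is satisfied if $\pi$ maps the label of $u$ to the label of $w$. The UGC states that for every $\eta>0$ there is a $K$ for which it is NP-hard to distinguish games where a $1-\eta$ fraction of the constraints can be satisfied from games where at most an $\eta$ fraction can.

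For $F:\{\pm1\}^K\to\{0,1\}$, the *influence* of coordinate $j$ is the probability that flipping it changes $F$. Let $I(F)$ be the sum of the influences. We use the following form of the theorem of Kahn et al. (1988); see O'Donnell (2014, Section 9.6). For each $\delta>0$ there is a $\tau_0>0$, independent of $K$, such that if $I(F)\le\delta^{-3}$ and $F$ takes each value with probability at least $\delta/2$, then some coordinate has influence at least $\tau_0$.

Consider an undirected graph on $V$ with edge weights $\omega_e$, node weights $\omega_v$ summing to one, and a weight-preserving involution $v\mapsto\bar v$. For $S\subseteq V$, let $\operatorname{cut}(S)$ be the weight of the edges leaving $S$. Let $\operatorname{sep}(S)$ be the weight of the nodes $v$ for which exactly one of $v,\bar v$ belongs to $S$. The next lemma follows the approach of Chawla et al. (2006), and we prove the form that we need.

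**Lemma 5.** *Assume the UGC, and fix a rational $\delta\in(0,1/8]$. It is NP-hard to distinguish the following cases, even when the weights are polynomially bounded and have a polynomially bounded common denominator.*

(i) *Some $S$ contains exactly one of $v,\bar v$ for every $v$ and has $\operatorname{cut}(S)\le2\delta$.*

(ii) *Every $S$ satisfies $\operatorname{sep}(S)\le4\delta+\delta\operatorname{cut}(S)$.*

**Proof.** Put $C=\lceil8/(\delta^2\tau_0)\rceil$ and take a unique game with $M$ constraints and $\eta<\min\{\delta/C,\ \delta^7\tau_0^2/8\}$. Let $\phi_u$ be the degree of variable $u$ divided by $2M$.

The nodes are the pairs $(u,x)$ with $x\in\{\pm1\}^K$. Node $(u,x)$ has weight $\phi_u2^{-K}$ and is paired with $(u,-x)$. Give each hypercube edge in the block of $u$ weight $2\delta\phi_u2^{-K}$. For each constraint $(u,w,\pi)$ and each $x$, join $(u,x)$ to $(w,x^\pi)$ with weight $C2^{-K}/M$, where $x^\pi_{\pi(j)}=x_j$.

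If $F_u$ is the indicator of $S$ in block $u$, then

$$
\operatorname{cut}(S)=\delta\,\mathrm E_{u\sim\phi}\,I(F_u)+C\,\mathrm E_{(u,w,\pi)}\Pr_x\big[F_u(x)\ne F_w(x^\pi)\big].
$$

Given a labeling that satisfies a $1-\eta$ fraction of the constraints, let $S$ contain $(u,x)$ when the coordinate of $x$ indexed by the label of $u$ equals 1. Then $\operatorname{cut}(S)\le\delta+C\eta\le2\delta$, which gives (i).

Now suppose that some $S$ violates (ii). Then $\operatorname{sep}(S)>4\delta$ and $\operatorname{cut}(S)<1/\delta$. Choose a random constraint and orient it randomly as $(u,w,\pi)$, inverting $\pi$ if necessary. Both endpoints have distribution $\phi$.

With probability at least $3\delta$, we have $\Pr_x[F_u(x)\ne F_u(-x)]\ge\delta$, in which case $F_u$ takes each value with probability at least $\delta/2$. By Markov's inequality, each of $I(F_u)$ and $I(F_w)$ exceeds $\delta^{-3}$ with probability at most $\delta$. Likewise, $\Pr_x[F_u(x)\ne F_w(x^\pi)]$ exceeds $\tau_0/4$ with probability at most $\delta/2$.

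With probability at least $\delta/2$, the first event occurs and none of the other three does. Then some $j$ has influence at least $\tau_0$ on $F_u$, and $\pi(j)$ has influence at least $\tau_0/2$ on $F_w$. Each of the two functions has at most $2/(\delta^3\tau_0)$ coordinates of influence at least $\tau_0/2$.

Label every variable independently by a random coordinate of this kind, if it has one. The expected fraction of satisfied constraints is at least $(\delta/2)(\delta^3\tau_0/2)^2>\eta$. Games of value at most $\eta$ therefore give (ii). □

We also need a bound on what any strategy can deliver to many arcs at once.

**Lemma 6.** *If $n$ columns share at most $(3/4+\delta')n$ rows, where $\delta'\ge0$, then $\sum_a\min\{p_a,3/4\}\le(181/256+\delta')n$.*

**Proof.** Truncating the entries at $3/4$ does not change the left side, so assume this has been done. Put $g=27/64$ and $A=1-g+g\ln g$. Define $\psi(x)=g\ell(x)$ for $x\le1-g$ and $\psi(x)=x-A$ for $x\ge1-g$. Then $\psi$ is continuous, increasing, and convex, with $gx\le\psi(x)\le x$.

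We claim that $p(\mathbf x)\le A+\sum_h\psi(x_h)$. If every entry is at most $1-g$, this is the tangent inequality $1-e^{-\Lambda}\le A+g\Lambda$ with $\Lambda=\sum_h\ell(x_h)$. Otherwise, say $x_1>1-g$, and the claim follows from $p(\mathbf x)\le x_1+g\sum_{h>1}x_h$.

By convexity, the $\psi$-values in a row sum to at most

$$
B=\psi(3/4)+\psi(1/4)=\tfrac34-A-\tfrac13g\ln g\le1 .
$$

The total is thus at most $(A+\frac34B+\delta')n$, and $A+\frac34B=\frac{1-g}4+\frac9{16}=\frac{181}{256}$. □

**Theorem 4.** *Assume the UGC. For every $\rho>181/192$, it is NP-hard to find a strategy for the concave SPIP-RS with $z(X)\ge\rho z^*$.*

**Proof.** Fix a large integer $L$ and apply Lemma 5 with $\delta=L^{-2}$. Let $Q$ be a polynomially bounded multiple of 4 that is a common denominator of $\delta$ and all the weights. The network has nodes $s$, $t$, and $(v,i)$ for $v\in V$ and $0\le i\le L$. Its arcs are:

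- rigid arcs of cost 0 from $s$ to each $(v,L)$ and from each $(v,0)$ to $t$;
- for $i\ge1$, a rigid arc of cost $3/4$ from $(v,i)$ to $(v,i-1)$;
- for $i\ge1$, $Q\omega_v$ *main* step arcs of height 1 from $(v,i)$ to $(\bar v,i-1)$;
- for $i<L$ and each edge $e=\{v,v'\}$, $Q\omega_e$ *side* step arcs of height 1 in each direction between $(v,i)$ and $(v',i)$.

There are $QL$ main arcs. The budget is $b=(3/4+2\delta)QL$.

In case (i), interdict with certainty every main arc leaving a node $(v,i)$ with $v\in S$. Pair up the other main arcs and give each probability $1/2$. This takes $3QL/4$ rows. The remaining rows suffice to interdict every side arc directed out of $S$.

Set $d_s=3L/4$ and $d_t=1/4$. Set $d_{(v,i)}=3i/4+1/4$ for $v\in S$, and $d_{(v,i)}=3i/4$ otherwise. These potentials satisfy all the arc inequalities, so $z^*\ge(3L-1)/4$.

In case (ii), fix any strategy and let $d_{(v,i)}\in[0,L]$ be the distances to $t$. For each main arc $a$ leaving $(v,i)$, the follower may use either $a$ or the rigid arc, so

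$$
d_{(v,i)}\le d_{(v,i-1)}+\min\{p_a,3/4\}+\big|d_{(v,i-1)}-d_{(\bar v,i-1)}\big|. \tag{8}
$$

For $i<L$, apply (ii) to the sets $\{v:d_{(v,i)}>\xi\}$ and integrate over $\xi\in[0,L]$. This gives

$$
\sum_v\omega_v\big|d_{(v,i)}-d_{(\bar v,i)}\big|\le4\delta L+\delta\sum_{e=\{v,v'\}}\omega_e\big|d_{(v,i)}-d_{(v',i)}\big|\le4\delta L+\frac\delta Q\sum_{a\text{ side in layer }i}p_a .
$$

Average (8) over the $Q$ main arcs leaving layer $i$, and sum over $i$. Since $d_{(v,0)}=0$, Lemma 6 yields

$$
z(X)\le\sum_v\omega_vd_{(v,L)}\le\Big(\frac{181}{256}+2\delta\Big)L+4\delta L^2+\frac{\delta b}Q\le\frac{181}{256}L+7 .
$$

As $L$ grows, the ratio of this bound to $(3L-1)/4$ tends to $181/192$. □

## 4. Conclusion and Future Work

For concave costs, the constant $1-1/e$ of Holzmann and Smith (2021) can be replaced by any number below $\Gamma$, and by no number above $\Gamma$ unless P = NP. Greedy rounding of their linear program already comes within $0.006$ of this threshold.

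Two questions remain open. We have no closed form for $\Gamma$, only the bounds $0.9\le\Gamma<0.906$. Also, we have not determined the threshold for the ordinary ratio. Assuming the UGC and P ≠ NP, it lies between $\Gamma$ and $181/192$. Proposition 1 shows that exceeding $\Gamma$ would require a stronger upper bound than (1).

## Appendix A. Proof of Lemma 4

Replace $x_0$ and $x_{n+1}$ by their mean $x$. This preserves the sum and cannot decrease the product, so it preserves the hypotheses and cannot decrease the waste $W$. Let $R\in[1/10,1]$ be the new product. Since $R\ge q$, we have $x_1,\dots,x_n\le R$, and it suffices to prove

$$
W\le\frac n{10}+\frac x{5R}.
$$

*Case $n=0$.* Here $W=x^2$ and $R=(1-x)^2$. The claim follows from $5x(1-x)^2\le20/27$.

*Case $n=1$.* Put $y=x_1$ and $u=(1-x)^2$. Then $R=u(1-y)$ and $W=x^2+xy(2-x)$. The condition $y\le R$ gives $y\le y^*=u/(1+u)$, and $y^*\le(1-x)/2$. Since $(1-3R)^2\ge0$, we have $1/R\ge6-9R$. Therefore

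$$
W-\frac x{5R}\le x^2+xy(2-x)-1.2x+1.8xu(1-y).
$$

The right side is nondecreasing in $y$ because $2-x\ge1.8u$. At $y=y^*$ we have $u(1-y^*)=y^*$, so it is at most

$$
x^2-1.2x+\tfrac12x(1-x)(3.8-x)=0.7x-1.4x^2+0.5x^3 .
$$

This is at most $1/10$, since

$$
1-7x+14x^2-5x^3=\Big(1-\frac x2\Big)\Big(1-\frac{13x}4\Big)^2+\frac3{16}x^2+\frac9{32}x^3\ge0 .
$$

*Case $n\ge2$.* Define the concave function $\kappa(R)=\int_0^1R^\xi\,d\xi$, which equals $(1-R)/(-\ln R)$ for $R<1$. Then $1-R=\kappa(R)\sum_i\ell(x_i)$. We show that all $x,y\in[0,1)$ with $y\le R$ satisfy

$$
\Big(1-\frac1{10R}\Big)x+y-\kappa(R)\big(\ell(x)+\ell(y)\big)\le\frac1{10}. \tag{9}
$$

The lemma then follows by summing (9) over $y=x_1,\dots,x_n$, using the mean $x$ in two of the terms and $x=0$ in the others.

Put $\alpha(R)=(3+10R)/9$. Since $\alpha(R)-1+1/(10R)=(10R-3)^2/(90R)\ge0$, for any $\nu\in[0,1)$ the left side of (9) is at most

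$$
\nu R+\alpha(R)x+(1-\nu)y-\kappa(R)\big(\ell(x)+\ell(y)\big). \tag{10}
$$

For fixed $x$, $y$, and $\nu$, expression (10) is convex in $R$. On any interval it is therefore largest at an endpoint. For $a,\kappa>0$, differentiation gives

$$
\max_{x<1}\{ax-\kappa\ell(x)\}=D(a,\kappa):=a-\kappa-\kappa\ln(a/\kappa).
$$

Hence (10) is at most

$$
\Psi_\nu(R)=\nu R+D\big(\alpha(R),\kappa(R)\big)+D\big(1-\nu,\kappa(R)\big).
$$

Table A.1 covers $[1/10,1]$ by five intervals and gives, for each, a value of $\nu$ for which $\Psi_\nu<1/10$ at both endpoints. This proves (9). □

**Table A.1.** Endpoint Bounds, with $\kappa$ Shown to Six Decimals

| $[R_1,R_2]$ | $\nu$ | $\kappa(R_1)$ | $\kappa(R_2)$ | Upper bound on $\Psi_\nu(R_1)$ | Upper bound on $\Psi_\nu(R_2)$ |
|---|---|---|---|---|---|
| $[0.10,0.20]$ | 0.40 | 0.390865 | 0.497068 | 0.0851 | 0.0926 |
| $[0.20,0.26]$ | 0.27 | 0.497068 | 0.549339 | 0.0992 | 0.0992 |
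| $[0.26,0.29]$ | 0.23 | 0.549339 | 0.573564 | 0.0995 | 0.0996 |
| $[0.29,0.35]$ | 0.17 | 0.573564 | 0.619153 | 0.0992 | 0.0967 |
| $[0.35,1.00]$ | 0 | 0.619153 | 1 | 0.0918 | 0.0768 |
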